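\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\eps}{\varepsilon}
\setlist{topsep=3pt,itemsep=2pt}

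\title{The Fluid Limit of Wasserstein Distributionally Robust Control:\\
A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gim, Yang, and Kim proved that the Bellman values of a sampled
distributionally robust control problem converge, as the time step vanishes,
to the upper and lower values of a discounted differential game. Their proof
passes through the dynamic programming principle of the game, viscosity
solutions, a comparison theorem, and a compactness argument. We prove the
same theorem, under the same hypotheses, with none of these. The Moreau
envelope of the sampled value tells either player how to act in continuous
time, and one telescoping sum bounds the resulting cost. Disturbances may be
unbounded and have infinite variance, and the Isaacs condition is not
assumed. The calculation also yields an explicit error bound and a nearly
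optimal sample-and-hold feedback. The companion theorem on stability in the
radius and center of the ambiguity set follows by transferring strategies
between two Wasserstein balls.
\end{abstract}

\section{Introduction}

In sampled distributionally robust control, an adversary picks a disturbance
law at every step and the state moves according to a draw from that law. In
the relaxed continuous-time game, the state moves with the mean velocity.
Gim, Yang, and Kim~\citep{GYK} proved two main results about these models.
\emph{The fluid limit} \citep[Thm.~4.3]{GYK} says that, for either order of
optimization, the sampled values converge locally uniformly to the
corresponding Elliott--Kalton value. \emph{The stability theorem}
\citep[Thm.~6.6]{GYK} measures how that value responds when the Wasserstein
ball of admissible laws is moved and resized.

Their proof of the limit is indirect. The game values are shown to satisfy a
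dynamic programming principle, and hence to be viscosity solutions of
Hamilton--Jacobi equations, as in Evans and Souganidis~\citep{ES}. Doubling of
variables with a logarithmic penalty gives uniqueness. The Arzel\`a--Ascoli
theorem supplies subsequential limits of the sampled values, and a truncated
form of the Barles--Souganidis argument~\citep{BS} shows that these limits
solve the same equations. Another version of the preprint~\citep{GYKb}
condenses each of these steps but retains all of them.

We compare the sampled value \(v\) with the game directly, at a fixed time
step. At each sampling time, a player replaces the current state \(x\) by a
nearby point \(y\) at which a paraboloid with vertex at \(x\) touches the
graph of \(v\). The Bellman equation at \(y\) then shows how to play until the
next sampling time so that the cost paid and the discounted change in the
Moreau envelope of \(v\) almost cancel. Summing over the steps proves
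Theorem~\ref{thm:limit}, with an error bound. The upper and lower estimates,
for both orders of play, are a single calculation. Nothing about the game
values is used except their definition, not even their continuity. The
stability theorem has a separate short proof (Theorem~\ref{thm:stability}).

Steering by a nearby point is a classical device. It originates in the
extremal aiming of Krasovskii and Subbotin~\citep{KS}. The form based on
infimal convolutions and proximal subgradients is due to Garnysheva and
Subbotin~\citep{GS} and to Clarke, Ledyaev, and Subbotin~\citep{CLS,CLSb};
see also \'Swi\k{e}ch~\citep{Swiech} for stochastic games. These works start
from a semisolution of the continuous-time equation. Maldonado L\'opez and
Oliu-Barton~\citep{MO} combine extremal aiming with one half of the dynamic
programming principle to prove that a game has a value.
Averboukh~\citep{Averboukh} uses it to compare two finite-horizon Markov
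games, by constructing a random model process under the Isaacs condition and
uniform second-moment bounds. Our contribution is to apply the device to the
sampled value itself, where the elementary inequality \eqref{eq:lower}
accounts for all of the randomness, including heavy tails. We borrow from
\citep{GYK} the use of concave moduli in Proposition~\ref{prop:fixed}. From
\citep{GYKb} we take the notation \(\Ecal^\pm\), and from its Proposition~4.4
the length scale \(\Delta^{1-1/\kappa}\) and the idea of weighting the penalty
by a modulus at that scale.

Section~\ref{sec:model} sets up the two models, and Section~\ref{sec:lemmas}
proves two lemmas. Section~\ref{sec:limit} contains the limit theorem and
Section~\ref{sec:stability} the stability theorem. The proof of the limit
relies only on textbook facts: existence for Carath\'eodory equations, the
contraction principle, and the inequalities of Gronwall, Jensen, and
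Minkowski.

\section{Model and Assumptions}\label{sec:model}

Let \(\BUC\) be the space of bounded uniformly continuous functions on
\(\R^d\). A \emph{concave modulus} is a nondecreasing concave function
\(\eta\) on \([0,\infty)\) with \(\eta(0)=\eta(0+)=0\). It satisfies
\begin{equation}\label{eq:concave}
  \eta(sh)\le\max\{1,s\}\,\eta(h),\qquad s,h\ge0.
\end{equation}
Each \(g\in\BUC\) has a bounded concave modulus of continuity, namely the
infimum of all functions \(h\mapsto\delta+Kh\) with \(\delta,K\ge0\) and
\(|g(x)-g(y)|\le\delta+K|x-y|\) for all \(x,y\). The same holds uniformly in
a parameter, so concavity in (A3) below is no restriction.

\subsection{The Relaxed Game}

Fix a closed set \(W\subset\R^\ell\) and an exponent \(r\ge1\).

\begin{assumption}[Standing hypotheses]\label{ass:standing}
The data \(U,\Dcal,F,c,\rho\) are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item \(U\) is a nonempty compact subset of a Euclidean space. \(\Dcal\) is a
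nonempty set of Borel probability measures on \(W\), compact for the
(metrizable) weak topology, and
\(m:=\sup_{\mu\in\Dcal}\int|w|^r\dd\mu<\infty\).
\item \(F:\R^d\times U\times\Dcal\to\R^d\) is continuous, and
\[
  |F(x,u,\mu)-F(y,u,\mu)|\le L_F|x-y|,\qquad |F(x,u,\mu)|\le C_F(1+|x|).
\]
\item \(c:\R^d\times U\to[0,M_c]\) is continuous, and
\(|c(x,u)-c(y,u)|\le\bar\omega_c(|x-y|)\) for a bounded concave modulus
\(\bar\omega_c\).
\item \(\rho>0\).
\end{enumerate}
\end{assumption}

Let \(\Acal\) and \(\Bcal\) be the sets of Lebesgue measurable paths from
\([0,\infty)\) into \(U\) and \(\Dcal\). A \emph{play}
\((a,b)\in\Acal\times\Bcal\) and an initial state \(x\) determine a trajectory
and a cost:
\[
  \dot X_t=F(X_t,a(t),b(t)),\quad X_0=x,\qquad
  J(x;a,b):=\int_0^\infty e^{-\rho t}c(X_t,a(t))\dd t.
\]
By (A2) the trajectory exists and is unique, and Gronwall's inequality gives
\begin{equation}\label{eq:growth}
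  |X_t-x|\le(1+|x|)(e^{C_Ft}-1),\qquad 1+|X_t|\le(1+|x|)e^{C_Ft}.
\end{equation}
A map \(\alpha:\Bcal\to\Acal\) or \(\beta:\Acal\to\Bcal\) is a
\emph{strategy} if it is nonanticipative: for every \(t\), the a.e.\ class of
its output on \([0,t]\) is determined by the a.e.\ class of its input on
\([0,t]\). The Elliott--Kalton values \citep{EK} are
\[
  V^+(x):=\sup_\beta\inf_{a\in\Acal}J(x;a,\beta[a]),\qquad
  V^-(x):=\inf_\alpha\sup_{b\in\Bcal}J(x;\alpha[b],b).
\]
For a bounded function \(\Psi\) on \(U\times\Dcal\), put
\[
  \Ecal^+\Psi:=\inf_{u\in U}\sup_{\mu\in\Dcal}\Psi(u,\mu),\qquad
  \Ecal^-\Psi:=\sup_{\mu\in\Dcal}\inf_{u\in U}\Psi(u,\mu).
\]
Both operations are monotone and commute with increasing affine maps of
\(\R\). The two \emph{Hamiltonians} are
\(\Ecal^\pm[c(x,u)+p\cdot F(x,u,\mu)]\), and the \emph{Isaacs condition} asks
that they agree for all \(x,p\in\R^d\).

\subsection{The Sampled Recursion}

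\begin{assumption}[Subcritical growth]\label{ass:f}
We have \(F(x,u,\mu)=\int f(x,u,w)\,\mu(\mathrm dw)\), where \(f\) is
continuous and, for some \(q_f,q_L\in[0,r)\),
\begin{align*}
  |f(x,u,w)-f(y,u,w)|&\le L_f(1+|w|^{q_L})|x-y|,\\
  |f(x,u,w)|&\le C_f(1+|x|)(1+|w|^{q_f}).
\end{align*}
\end{assumption}

Since \(q_f<r\), we can fix \(\kappa\in(1,2]\) with \(\kappa q_f\le r\). Set
\(L:=L_f(1+m^{q_L/r})\) and \(G:=C_f(1+m^{q_f/r})\), where \(0^0=1\). By the
inequalities of Jensen and Minkowski, for all \(u\in U\) and \(\mu\in\Dcal\),
\begin{equation}\label{eq:moments}
  \int|f(x,u,w)-f(y,u,w)|\dd\mu\le L|x-y|,\qquad
  \int|f(x,u,w)|^\kappa\dd\mu\le G^\kappa(1+|x|)^\kappa.
\end{equation}
For a step \(\Delta\in(0,1]\), write \(z:=e^{-\rho\Delta}\). The sampled
Bellman operators are
\[
  (\widetilde T^\pm_\Delta v)(x):=\Ecal^\pm\Bigl[\Delta c(x,u)
  +z\int v\bigl(x+\Delta f(x,u,w)\bigr)\,\mu(\mathrm dw)\Bigr].
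\]
Their fixed points are controlled by
\[
  \widetilde\omega_J(h):=\int_0^\infty e^{-\rho t}\,
  \bar\omega_c(e^{Lt}h)\dd t,
\]
which is a concave modulus by dominated convergence and satisfies
\(\bar\omega_c\le\rho\,\widetilde\omega_J\).

\begin{proposition}\label{prop:fixed}
Under Assumptions~\ref{ass:standing} and~\ref{ass:f}, each
\(\widetilde T^\pm_\Delta\) is a monotone contraction of \(\BUC\) into itself,
with factor \(z\). Its unique fixed point \(\widetilde v^\pm_\Delta\) satisfies
\[
  0\le\widetilde v^\pm_\Delta\le\frac{\Delta M_c}{1-z}\le\frac{e^\rho M_c}{\rho},
  \qquad
  |\widetilde v^\pm_\Delta(x)-\widetilde v^\pm_\Delta(y)|
  \le e^\rho\,\widetilde\omega_J(|x-y|).
\]
\end{proposition}

\begin{proof}
Monotonicity and the factor \(z\) are inherited from the properties of
\(\Ecal^\pm\). If \(v\) has a concave modulus \(\eta\), then Jensen's
inequality and \eqref{eq:moments} show that \(\widetilde T^\pm_\Delta v\) has
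the modulus \(\Delta\bar\omega_c(h)+z\eta((1+\Delta L)h)\). Hence \(\BUC\) is
preserved. Splitting the integral that defines \(\widetilde\omega_J\) at
\(t=\Delta\) gives
\[
  \widetilde\omega_J(h)/z\ge
  \Delta\bar\omega_c(h)+\widetilde\omega_J((1+\Delta L)h).
\]
So the functions with modulus \(\widetilde\omega_J/z\) and values in
\([0,\Delta M_c/(1-z)]\) form a nonempty closed invariant set, which must
contain the fixed point. Finally, \(1/z\le e^\rho\) and
\(1-z\ge\rho\Delta z\).
\end{proof}

\section{Guided Plays and Moreau Envelopes}\label{sec:lemmas}

From now on \((\Ecal,V)\) stands for \((\Ecal^+,V^+)\) or \((\Ecal^-,V^-)\).
A separate sign \(\sigma\in\{1,-1\}\) records whose side we take:
\(\sigma=1\) for the controller, who bounds \(V\) from above, and
\(\sigma=-1\) for the adversary, who bounds it from below.

\subsection{Guided Plays}

Fix an initial state \(x_0\), a step \(\Delta\), and a tolerance \(A>0\).
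Attach to each \(x\in\R^d\) a continuous function \(\Psi_x\) on
\(U\times\Dcal\); the dependence on \(x\) is arbitrary. For a play started at
\(x_0\), write \(x_k:=X_{k\Delta}\) and \(I_k:=[k\Delta,(k+1)\Delta)\). Call
the play \emph{guided} if
\begin{equation}\label{eq:guided}
  \sigma\,\Psi_{x_k}(a(t),b(t))\le\sigma\,\Ecal\Psi_{x_k}+A
  \qquad\text{for all }k\ge0\text{ and a.e. }t\in I_k.
\end{equation}
The player whose side we take can always enforce this. The next lemma says so,
and it is the only point at which strategies enter the proof of the limit.

\begin{lemma}\label{lem:guided}
For either order and either sign,
\(\sigma V(x_0)\le\sup\{\sigma J(x_0;a,b):(a,b)\text{ is guided}\}\).
\end{lemma}

\begin{proof}
As in \citep{ES,GYK}, the player who moves first holds an action constant,
and the other responds pointwise. Consider \((\Ecal^+,V^+)\).

\emph{The case \(\sigma=1\).} For each \(x\), choose \(u_x\in U\) with
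\begin{equation}\label{eq:feedback}
  \sup_{\mu\in\Dcal}\Psi_x(u_x,\mu)\le\Ecal^+\Psi_x+A.
\end{equation}
Given a strategy \(\beta\), build \(a\) one interval at a time. Once \(a\) is
known on \([0,k\Delta)\), nonanticipativity determines \(\beta[a]\) a.e.\ on
that interval, and therefore determines \(x_k\). Set \(a:=u_{x_k}\) on
\(I_k\). The play \((a,\beta[a])\) is guided. Since every \(\beta\) admits
such an \(a\), the claim follows.

\emph{The case \(\sigma=-1\).} Fix a dense sequence \((\mu_j)\) in \(\Dcal\).
For all \(x\) and \(u\) we have \(\sup_j\Psi_x(u,\mu_j)\ge\Ecal^+\Psi_x\). Let
\(R_x(u)\) be the first \(\mu_j\) with
\(\Psi_x(u,\mu_j)>\Ecal^+\Psi_x-A\). Each of these inequalities defines an
open subset of \(U\), so \(R_x\) is Borel. Setting
\(\beta[a](t):=R_{x_k}(a(t))\) on \(I_k\), for \(k=0,1,\dots\) in turn,
defines a strategy for which every play \((a,\beta[a])\) is guided. The claim
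follows from \(-V^+(x_0)\le\sup_a\{-J(x_0;a,\beta[a])\}\).

Neither case uses the form of \(J\). Exchanging the players and replacing
\((J,\Psi,\sigma)\) by \((-J,-\Psi,-\sigma)\) therefore gives the statement
for \((\Ecal^-,V^-)\).
\end{proof}

\subsection{The Moreau Envelope}

\begin{lemma}\label{lem:envelope}
Let \(v:\R^d\to\R\) be bounded with concave modulus \(\omega\). Let
\(\eps>0\), suppose that \(A:=\omega(\eps)>0\), and define
\[
  \varphi(x):=\min_{y\in\R^d}\bigl\{\sigma v(y)+A|x-y|^2/\eps^2\bigr\}.
\]
Given \(x\), let \(y\) be a minimizer and put \(p:=2\sigma A(x-y)/\eps^2\).
Then
\begin{equation}\label{eq:near}
  |x-y|\le\eps,\qquad |p|\le2A/\eps,\qquad
  \sigma v(y)\le\varphi(x)\le\sigma v(x),
\end{equation}
and, for all \(h\in\R^d\) and \(\kappa\in[1,2]\),
\begin{align}
  \varphi(x+h)&\le\varphi(x)+\sigma p\cdot h+A(|h|/\eps)^2,\label{eq:upper}\\
  \sigma v(y+h)&\ge\sigma v(y)+\sigma p\cdot h-3A(|h|/\eps)^\kappa.
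  \label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
A minimizer exists because \(v\) is bounded and continuous. Comparing it with
the candidate \(x\) gives the last part of \eqref{eq:near}. With
\(s:=|x-y|/\eps\), the same comparison and \eqref{eq:concave} give
\(As^2\le\omega(s\eps)\le A\max\{1,s\}\). Thus \(s\le1\), which proves
\eqref{eq:near}.

For \eqref{eq:upper}, use \(y\) as a candidate in \(\varphi(x+h)\) and expand
the square. Using \(y+h\) as a candidate in \(\varphi(x)\) gives, in the same
way,
\[
  \sigma\bigl[v(y+h)-v(y)-p\cdot h\bigr]\ge-A(|h|/\eps)^2.
\]
This implies \eqref{eq:lower} when \(|h|\le\eps\). When \(|h|>\eps\), the
left-hand side is at least
\(-\omega(|h|)-|p||h|\ge-3A|h|/\eps\ge-3A(|h|/\eps)^\kappa\).
\end{proof}

\section{From the Sampled Recursion to the Game Values}\label{sec:limit}

Proposition~\ref{prop:fixed} and the following theorem together contain every
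assertion of \citep[Thm.~4.3]{GYK}.

\begin{theorem}[Fluid Limit]\label{thm:limit}
Let Assumptions~\ref{ass:standing} and~\ref{ass:f} hold, and put
\(\omega(h):=h+e^\rho\,\widetilde\omega_J(h)\). There is a constant \(C\),
depending only on \(\rho,M_c,L_F,C_F,G\), such that for all
\(\Delta\in(0,1]\), \(T>0\), and \(x_0\in\R^d\),
\begin{equation}\label{eq:main}
  |\widetilde v^\pm_\Delta(x_0)-V^\pm(x_0)|
  \le C\Bigl[(1+|x_0|)^2e^{2C_FT}\,\omega\bigl(\Delta^{1-1/\kappa}\bigr)
  +e^{-\rho T}\Bigr].
\end{equation}
In particular, \(\widetilde v^\pm_\Delta\to V^\pm\) locally uniformly as
\(\Delta\downarrow0\). If the Isaacs condition holds, then \(V^+=V^-\).
\end{theorem}

\begin{proof}
Fix an order, let \(v\) be the corresponding fixed point, and fix \(\sigma\).
Set \(\eps:=\Delta^{1-1/\kappa}\) and \(A:=\omega(\eps)\), so that
\begin{equation}\label{eq:scales}
  (\Delta/\eps)^2\le(\Delta/\eps)^\kappa=\Delta\le\eps\le\min\{1,A\}.
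\end{equation}
By Proposition~\ref{prop:fixed}, Lemma~\ref{lem:envelope} applies to \(v\) and
\(\omega\). For each \(x\), choose \(y\) and \(p\) as in that lemma and define
\begin{equation}\label{eq:Psi}
  \Psi_x(u,\mu):=c(y,u)+z\,p\cdot F(y,u,\mu),\qquad
  E(x):=A\Delta(1+|x|)^2.
\end{equation}
The constant \(C\) may change from line to line.

\emph{Step 1 (the Bellman equation at \(y\)).} Take \(h=\Delta f(y,u,w)\) in
\eqref{eq:lower} and integrate against \(\mu\). By \eqref{eq:moments},
\eqref{eq:near}, and \eqref{eq:scales}, the remainder contributes at most
\(3A\Delta G^\kappa(1+|y|)^\kappa\le CE(x)\). Multiplying by \(z\) and adding
\(\sigma\Delta c(y,u)\), we get, for all \(u\) and \(\mu\),
\[
  \sigma\Bigl[\Delta c(y,u)+z\int v\bigl(y+\Delta f(y,u,w)\bigr)\dd\mu\Bigr]
  \ge\sigma\bigl[zv(y)+\Delta\Psi_x(u,\mu)\bigr]-CE(x).
\]
For either sign \(\sigma\), this inequality survives when \(\Ecal\) is applied
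to the two brackets. The left bracket then becomes \(v(y)\). Hence, by
\eqref{eq:near},
\begin{equation}\label{eq:bellman}
  \sigma\Delta\,\Ecal\Psi_x\le(1-z)\,\sigma v(y)+CE(x)
  \le(1-z)\varphi(x)+CE(x).
\end{equation}

\emph{Step 2 (one interval of a guided play).} Let \((a,b)\) be guided, let
\(x=x_k\), and let \(t\in[k\Delta,(k+1)\Delta]\). By \eqref{eq:growth},
\(|X_t-x|\le C(1+|x|)\Delta\), and so \(|X_t-y|\le C(1+|x|)\eps\). Using
\(\bar\omega_c\le\rho\,\omega\), \eqref{eq:concave}, and \(|p|\le2A/\eps\), we
obtain
\begin{equation}\label{eq:freeze}
  \bigl|c(X_t,u)+z\,p\cdot F(X_t,u,\mu)-\Psi_x(u,\mu)\bigr|\le CA(1+|x|).
\end{equation}
For \(h=x_{k+1}-x=\int_{I_k}F(X_t,a,b)\dd t\), the remainder in
\eqref{eq:upper} is at most \(CE(x)\), by \eqref{eq:scales}. Applying
\eqref{eq:upper}, \eqref{eq:freeze}, \eqref{eq:guided}, and
\eqref{eq:bellman} in this order gives
\begin{equation}\label{eq:step}
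\begin{aligned}
  \sigma\int_{I_k}c(X_t,a)\dd t+z\varphi(x_{k+1})
  &\le z\varphi(x)+\sigma\int_{I_k}\bigl[c(X_t,a)
     +z\,p\cdot F(X_t,a,b)\bigr]\dd t+CE(x)\\
  &\le z\varphi(x)+\sigma\int_{I_k}\Psi_x(a,b)\dd t+CE(x)\\
  &\le z\varphi(x)+\sigma\Delta\,\Ecal\Psi_x+CE(x)\\
  &\le\varphi(x_k)+CE(x_k).
\end{aligned}
\end{equation}

\emph{Step 3 (summation).} Multiply \eqref{eq:step} by \(z^k\) and sum over
\(0\le k<n:=\lceil T/\Delta\rceil\). The terms in \(\varphi\) telescope. Since
\(1+|x_k|\le(1+|x_0|)e^{C_FT}\) for \(k<n\), and
\(\Delta\sum_kz^k\le e^\rho/\rho\), we find
\[
  \sigma\sum_{k<n}z^k\int_{I_k}c(X_t,a)\dd t
  \le\varphi(x_0)-z^n\varphi(x_n)+CA(1+|x_0|)^2e^{2C_FT}.
\]
Here \(\varphi(x_0)\le\sigma v(x_0)\) and
\(|z^n\varphi(x_n)|\le e^{-\rho T}\|v\|_\infty\le Ce^{-\rho T}\), by
\eqref{eq:near}. On \(I_k\) we have \(0\le z^k-e^{-\rho t}\le z^k(1-z)\), so
the sum on the left differs from \(J(x_0;a,b)\) by at most
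\(M_c\Delta+M_ce^{-\rho T}/\rho\). As \(\Delta\le A\), every guided play
satisfies
\begin{equation}\label{eq:play}
  \sigma J(x_0;a,b)\le\sigma v(x_0)
  +C\bigl[(1+|x_0|)^2e^{2C_FT}A+e^{-\rho T}\bigr].
\end{equation}
By Lemma~\ref{lem:guided}, \(\sigma V(x_0)\) obeys the same bound. The two
signs together give \eqref{eq:main}. Letting first \(\Delta\downarrow0\) and
then \(T\to\infty\) gives locally uniform convergence.

Under the Isaacs condition, \(\Ecal^+\Psi_x=\Ecal^-\Psi_x\) by
\eqref{eq:Psi}, so the two orders have the same guided plays. Then
\eqref{eq:play} and Lemma~\ref{lem:guided} place both \(V^+(x_0)\) and
\(V^-(x_0)\) within the error \eqref{eq:main} of the same number \(v(x_0)\).
That error can be made arbitrarily small, and hence \(V^+=V^-\).
\end{proof}

\subsection{Consequences of the Proof}

The construction for \(\sigma=1\) is a state feedback, which never looks at
the adversary's law.

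\begin{corollary}\label{cor:feedback}
In the setting of Theorem~\ref{thm:limit}, form \(\Psi_x\) from
\(v=\widetilde v^+_\Delta\) and \(\sigma=1\), and choose \(u_x\) by
\eqref{eq:feedback}. For every \(x_0\) and \(b\in\Bcal\), the sample-and-hold
control \(a=u_{x_k}\) on \(I_k\) is well defined, and for every \(T>0\),
\[
  J(x_0;a,b)\le\widetilde v^+_\Delta(x_0)+\gamma\le V^+(x_0)+2\gamma,
\]
where \(\gamma\) is the right-hand side of \eqref{eq:main}.
\end{corollary}

\begin{proof}
The state equation is solved one interval at a time, and the resulting play is
guided. Apply \eqref{eq:play} and then \eqref{eq:main}.
\end{proof}

The conclusions of \citep{GYK} ask for guarantees of this kind.
Corollary~\ref{cor:feedback} provides one relative to \(V^+\), for the relaxed
dynamics and with the exact fixed point as input.

\begin{remark}[The Averaged Scheme]
The proofs use \(f\) only through its mean and the bounds \eqref{eq:moments}.
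They remain valid when \(f(x,u,w)\) is replaced by \(F(x,u,\mu)\), with
\(L=L_F\), \(G=C_F\), and \(\kappa=2\). This recovers the convergence of the
averaged scheme \citep[Thm.~4.2]{GYK} under Assumption~\ref{ass:standing}
alone.
\end{remark}

\begin{remark}[Bounded Moments]\label{rem:bounded}
Suppose that \(\int|f(x,u,w)|^\kappa\dd\mu\) is bounded uniformly in
\((x,u,\mu)\). Then \(F\) is bounded, every factor \(1+|x|\) in the proof can
be dropped, and \(T\to\infty\) gives
\(\|\widetilde v^\pm_\Delta-V^\pm\|_\infty\le
C\omega(\Delta^{1-1/\kappa})\), with \(C\) depending also on the moment bound.
Such an estimate, with \(L_F\) instead of \(L\) in the modulus, is derived in
\citep[Prop.~4.4]{GYKb} from the viscosity property of \(V^\pm\). Its exponent
is shown to be sharp for \(\kappa=2\) in \citep[Sec.~4.4]{GYKb}. The next
example covers every \(\kappa\in(1,2]\).
\end{remark}

\begin{example}[Sharpness of the exponent]
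Take \(d=1\), \(W=\R\), a single control, \(f=w\), \(c(x)=\min\{|x|,1\}\), and
\(r=\kappa\). Let \(\Dcal\) consist of the centered laws with
\(\int|w|^\kappa\dd\mu\le1\); it is weakly compact because \(\kappa>1\). Then
\(F=0\) and \(V^\pm(0)=0\). The adversary may always use the law with mass
\(\Delta/2\) at each of \(\pm\Delta^{-1/\kappa}\) and the remaining mass at
\(0\). Keeping only the event that exactly one of the first \(n\) draws is
nonzero, we get
\[
  \widetilde v^\pm_\Delta(0)
  \ge\Delta\sum_{n\ge1}z^n\,n\Delta(1-\Delta)^{n-1}\,\Delta^{1-1/\kappa}
  =\frac{z\Delta^2\,\Delta^{1-1/\kappa}}{(1-z+z\Delta)^2}
  \ge\frac{e^{-\rho}}{(1+\rho)^2}\,\Delta^{1-1/\kappa}.
\]
Remark~\ref{rem:bounded}, with \(L=0\), gives an upper bound of the same order.
\end{example}

\section{Stability in the Radius and the Center}\label{sec:stability}

Let \(W=\R^\ell\), and let \(\Pcal_r\) be the set of laws with finite \(r\)-th
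moment. The Wasserstein distance \(W_r(\mu,\mu')\) is the infimum of
\(\|\xi-\xi'\|_{L^r}\) over random pairs with \(\xi\sim\mu\) and
\(\xi'\sim\mu'\). We use three standard facts: the infimum is attained,
\(W_r\) is lower semicontinuous for weak convergence, and \((\Pcal_r,W_r)\) is
a separable metric space \citep[Thm.~4.1, Rem.~6.12, Thm.~6.18]{Villani}. For
\(\nu\in\Pcal_r\) and \(\theta\ge0\), write \(\Dcal_\theta(\nu)\) for the
closed \(W_r\)-ball and \(V^\pm_{\theta,\nu}\) for the values of the game
played on it.

The following theorem contains \citep[Thm.~6.6]{GYK}, which is proved there by
viscosity comparison. The integral bound is that of \citep[Thm.~2.4]{GYKb},
where laws are matched in the discrete scheme and the fluid limit is then
invoked. Matching them directly in the strategies avoids both detours.

\begin{theorem}[Stability]\label{thm:stability}
Let (A3) and (A4) hold, with \(c\) being \(L_c\)-Lipschitz in \(x\). Let
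\(F=\int f\dd\mu\), where \(f(x,u,\cdot)\) is \(L_w\)-Lipschitz for all
\((x,u)\). Suppose that, on each of the balls \(\Dcal:=\Dcal_\theta(\nu)\) and
\(\Dcal':=\Dcal_{\theta'}(\nu')\), the drift \(F\) is Borel and satisfies the
two inequalities in (A2), with the same \(L_F\). Put
\(\delta:=|\theta-\theta'|+W_r(\nu,\nu')\). Then, for either order, the
Hamiltonians of the two games differ at \((x,p)\) by at most
\(L_w|p|\delta\), and
\[
  \|V^\pm_{\theta,\nu}-V^\pm_{\theta',\nu'}\|_\infty\le B(\delta)
  :=\int_0^\infty e^{-\rho t}
  \min\Bigl\{M_c,\;L_cL_w\delta\int_0^te^{L_Fs}\dd s\Bigr\}\dd t.
\]
If \(\rho>L_F\), then \(B(\delta)\le L_wL_c\,\delta/(\rho(\rho-L_F))\).
\end{theorem}

Weak continuity of \(F\) in \(\mu\) is not assumed. The affine alternative of
\citep[Thm.~6.6]{GYK} is therefore included, also for \(r=1\): on
\(\Dcal_\theta(\nu)\) the mean is a Borel function of the law, and it stays
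within \(\theta\) of the mean of \(\nu\).

\begin{proof}
We may assume \(\delta>0\).

\emph{Step 1 (matching laws).} Let \(\mu\in\Dcal\). Since
\(W_r(\mu,\nu')\le\theta'+\delta\), there are \(\xi\sim\mu\) and
\(\xi'\sim\nu'\) with \(\|\xi-\xi'\|_{L^r}\le\theta'+\delta\). The law
\(\mu'\) of \((\theta'\xi+\delta\xi')/(\theta'+\delta)\) lies in \(\Dcal'\)
and satisfies \(W_r(\mu,\mu')\le\delta\). The same construction works with the
balls exchanged. For any two laws, an optimal coupling gives
\begin{equation}\label{eq:drift}
  |F(x,u,\mu)-F(x,u,\mu')|\le L_wW_r(\mu,\mu'),
\end{equation}
and the estimate for the Hamiltonians follows.

\emph{Step 2 (matching strategies).} Fix \(\delta'>\delta\) and a
\(W_r\)-dense sequence \((\mu'_j)\) in \(\Dcal'\). For \(\mu\in\Dcal\), let
\(S(\mu)\) be the first \(\mu'_j\) with \(W_r(\mu,\mu'_j)\le\delta'\). It
exists by Step~1, and \(S\) is Borel by lower semicontinuity of \(W_r\). By
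\eqref{eq:drift} and Gronwall's inequality, the trajectories of \((a,b)\) and
\((a,S\circ b)\) from the same state are at most
\(L_w\delta'\int_0^te^{L_Fs}\dd s\) apart at time \(t\). Hence
\[
  |J(x;a,b)-J(x;a,S\circ b)|\le B(\delta').
\]
An adversary strategy \(\beta\) for \(\Dcal\) yields the strategy
\(a\mapsto S\circ\beta[a]\) for \(\Dcal'\), so
\(V^+_{\theta,\nu}\le V^+_{\theta',\nu'}+B(\delta')\). A controller strategy
\(\alpha'\) for \(\Dcal'\) yields the strategy \(b\mapsto\alpha'[S\circ b]\)
for \(\Dcal\), so \(V^-_{\theta,\nu}\le V^-_{\theta',\nu'}+B(\delta')\). Now
exchange the balls and let \(\delta'\downarrow\delta\). For \(\rho>L_F\),
integrating the second entry of the minimum gives the linear bound.
\end{proof}

\section{Conclusions}

Both main results of \citep{GYK} follow from the definition of the
Elliott--Kalton values by exhibiting strategies. For the fluid limit, these
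come from the Moreau envelope of the sampled value, and the proof reduces to
summing \eqref{eq:step}. For stability, they come from a Borel map between the
two balls. The viscosity characterization of \(V^\pm\) is a separate result of
\citep{GYK}; we have neither used nor reproved it.

\end{document}
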